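# A Short Proof of Single-Pass Recovery of Sparse Cluster Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

Yi, Zhang, Wang, Jin and Jain (2014) showed that a single pass of regularized k-means, started near the truth, estimates the $s$-sparse centers of a Gaussian mixture in $\mathbb{R}^d$ from about $s\log d$ samples. We give a short, self-contained proof of their theorem. The error of each cluster mean is split into a centered part with small coordinates and a remainder with small Euclidean norm. Only scalar Gaussian estimates and Chernoff's method are needed. The proof gives explicit constants and also covers the iterations after the error floor is reached. The printed statement leaves two points unspecified: what its constants depend on, and which solution of an equation is the floor. We make both precise, and show by counterexamples that the statement is false without these qualifications.

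## 1. Introduction

Sparsity makes it possible to cluster data whose dimension exceeds the sample size. Yi et al. (2014) established this for a simple algorithm. It reads the data in batches of doubling size, performs one k-means step per batch, and soft-thresholds the resulting means. Their bound on the error decreases by a factor $\sqrt2$ per batch until it reaches a floor $\Delta_*$.

The analysis must overcome two difficulties. The noise of a point is no longer centered Gaussian once we know the cluster to which it is assigned. Also, the threshold tends to zero, whereas the bias caused by wrong assignments does not. This leads to the question studied here:

*Can one elementary estimate handle both difficulties?*

The answer rests on two observations. First, multiplying a Gaussian variable by an indicator cannot increase its absolute value. After centering, the product is therefore sub-Gaussian, however the indicator depends on it. Second, soft thresholding is nonexpansive. The threshold thus has to dominate only the centered noise, and the bias passes through without being enlarged. Together these give the recursion
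$$\text{new error}\le\sqrt s\,\lambda+\tfrac13\,(\text{old error bound}),$$
where $\lambda$ is the regularization parameter. The theorem follows in a few lines.

Section 2 discusses earlier work, Section 3 recalls the algorithm, Section 4 states the results, and Section 5 concludes. Appendices A and B contain the entire proof. Appendix C contains the counterexamples, which the proof does not use.

## 2. Related work

**The original analysis** The only earlier proof of the theorem that we know is that of Yi et al. (2014). We keep their plan of a one-step lemma followed by induction, and their exponential bound for wrong assignments. Their lemma requires the regularization parameter to dominate the bias as well as the sampling error. Accordingly, their induction is carried out under the assumption that the successive errors stay above $\Delta_*$. Our lemma has no such requirement. The proof of their lemma and the values of their constants are deferred to a supplement, which we were unable to consult. As we recall it, it also uses Chernoff-type bounds for the cluster sizes and the number of wrong assignments, and we claim no novelty for that step.

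**EM for Gaussian mixtures** Separating a population error from a sampling error is the method of Balakrishnan et al. (2017). Wang et al. (2015) and Yi & Caramanis (2015) extended it to sparse EM, measuring the sampling error in the $\ell_\infty$ norm. Our decomposition applies this idea to hard assignments. Since the update is explicit, we do not need their smoothness or concavity conditions. The properties of soft thresholding that we use are classical (Donoho, 1995), and our sub-Gaussian estimate is a form of the usual symmetrization argument.

**k-means and sparse mixtures** Chaudhuri et al. (2009) analyzed 2-means with fresh samples in each round. Lu & Zhou (2016) studied Lloyd's algorithm for sub-Gaussian mixtures, and Raghunathan et al. (2017) studied a streaming version. For sparse centers, Azizyan et al. (2013) gave minimax bounds for two components, and Pham et al. (2026) analyzed the $\ell_1$-penalized likelihood estimator. These results concern other procedures.

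## 3. Clustering as Iterated Soft Thresholding

Let $n=T(2^m-1)$. The algorithm of Yi et al. (2014) takes $n$ points, initial centers $\widehat{\mathbf c}_1^1,\dots,\widehat{\mathbf c}_K^1$, and a parameter $\lambda^1>0$. Superscripts $1$, $t$ and $m+1$ index iterations.

**Algorithm 1.** Split the data at random into batches $\mathcal S^1,\dots,\mathcal S^m$ with $|\mathcal S^t|=T2^{t-1}$. For $t=1,\dots,m$:

1. Assign each $\mathbf x\in\mathcal S^t$ to an index $j$ maximizing $\mathbf x^\top\widehat{\mathbf c}_j^t$.
2. For each $k$, let $\bar{\mathbf x}_k$ be the mean of the points assigned to $k$, and set
$$\widehat{\mathbf c}_k^{t+1}=\arg\min_{\mathbf c}\ \lambda^t\|\mathbf c\|_1+\|\mathbf c-\bar{\mathbf x}_k\|^2 .$$
3. Set $\lambda^{t+1}=\lambda^t/\sqrt2$.

Ties and empty clusters may be handled by any fixed rule. The minimizer in step 2 is $H_{\lambda^t}(\bar{\mathbf x}_k)$, where $H_\lambda$ acts on each coordinate by
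$$H_\lambda(y)=\operatorname{sign}(y)\max(|y|-\lambda/2,\,0).\tag{1}$$

## 4. Main Theoretical Result

The data are independent points $\mathbf x_i=\mathbf c_{k_i}+\mathbf g_i$. The label $k_i$ equals $k\in[K]$ with probability $\mu_k>0$, and $\mathbf g_i\sim\mathcal N(0,\sigma^2I)$ is independent of $k_i$. The $K\ge2$ centers are unit vectors, each with at most $s$ nonzero entries. The initial centers are fixed independently of the data. Write
$$\mu_0=\min_k\mu_k,\qquad \eta_0=\max_k\|\mathbf c_k\|_\infty,\qquad \rho=\max_{j\ne k}\mathbf c_j^\top\mathbf c_k,$$
$$\Delta^t=\max_k\|\widehat{\mathbf c}_k^t-\mathbf c_k\|,\qquad \Delta_{\max}=\frac{1-\rho}{2}-\sigma\sqrt{5\ln(3K)},$$
and
$$p(r)=\exp\left(-\frac{(1-\rho-2r)^2}{8(1+r)^2\sigma^2}\right),\qquad F(r)=6\sqrt{2s}\,c_1\big(\eta_0+\sigma\sqrt{\ln n}\big)\,p(r).\tag{2}$$

Yi et al. call $\Delta_*$ "the solution" of $F(r)=r$. Their proof treats $F(r)\le r$ for $r\ge\Delta_*$ as part of this definition (see their inequalities (10) and (13)). We use the same meaning, but need the inequality only up to $\Delta^1$:
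$$F(\Delta_*)=\Delta_*,\qquad F(r)\le r\quad\text{for }\Delta_*\le r\le\Delta^1.\tag{3}$$
Since $F(0)>0$, this is automatic when the graph of $F$ crosses the diagonal at $\Delta_*$ and meets it nowhere else in $[0,\Delta_{\max}]$.

**Theorem 1** (Yi et al., 2014, with explicit constants). *Let $0<\epsilon\le1/(6m)$ and $L=\ln(2K/\epsilon)$. Take any constants*
$$1\le c\le\sqrt2,\qquad c_1\ge\frac5{\mu_0},\qquad c_2\ge\frac{6L}{\mu_0},\qquad c_3\ge\frac{3\sqrt L}{\mu_0}.$$
*With $\Delta_*$ as in (3), suppose that*
$$\Delta_*\le\Delta^1\le\Delta_{\max},\tag{4}$$
$$\frac{\Delta^1}{2\sqrt{2s}}\le\lambda^1\le c\,\frac{\Delta^1}{2\sqrt{2s}},\tag{5}$$
$$T\ge\max\left(\frac{18}{\mu_0}\ln\frac{2K}{\epsilon},\ \frac{3c_2\eta_0}{\lambda^1},\ \Big(\frac{6c_3\sigma}{\lambda^1}\Big)^2(\ln n+\ln d)\right).\tag{6}$$
*Then, with probability at least $1-\frac32m\epsilon\ge1-6m\epsilon$,*
$$\Delta^{m+1}\le\max\left(\Delta_*,\ \frac{c\Delta^1}{\sqrt{2^m}}\right).$$

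**Corollary 1.** *If in addition $T$ is at most twice the last term in (6), then with the same probability*
$$\Delta^{m+1}\le\max\Big(\Delta_*,\ 34\,c_3\sigma\sqrt{s\ln(nd)/n}\Big).$$

**Remark** First, our constants do not depend on $n,d,s,\sigma,\rho$ or $\eta_0$. They do depend on $\mu_0$, $\epsilon$ and $K\le1/\mu_0$. The original statement calls the constants universal. The next proposition shows that this cannot mean independence of $\mu_0$ or of $\epsilon$, and that the inequality in (3) cannot be dropped. We do not claim that our dependence on $\mu_0$ and $\epsilon$ is optimal.

**Proposition 1.** *Fix any $c\ge1$. The assertion that (4)–(6) imply the error bound of Theorem 1 with probability $1-6m\epsilon$ is false under each of the following readings:*

*(a) the positive constants $c_1,c_2,c_3$ depend only on $K$ and $\epsilon$;*

*(b) they depend only on $K$ and $\mu_0$;*

*(c) they depend on $K$, $\mu_0$ and $\epsilon$, but $\Delta_*$ is only required to solve $F(r)=r$.*

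Second, the proof uses (3) only through its consequence $40p(r)\le\mu_0r$. Hence $\Delta_*$ can be replaced by any $r_*\in(0,\Delta^1]$ such that this inequality holds on $[r_*,\Delta^1]$. This gives a floor that involves none of $s$, $\eta_0$ and $n$.

Third, the bound $c\le\sqrt2$ serves only to keep the second error bound, $c\Delta^1/\sqrt2$, at most $\Delta^1$. The same proof allows any larger $c$, provided that $c\Delta^1/\sqrt2\le\Delta_{\max}$ and the inequality in (3) extends to this radius.

## 5. Conclusions

The recovery guarantee for Algorithm 1 follows from one decomposition of the cluster mean. Sparsity is needed only for the centered noise, and everything caused by wrong assignments can be bounded in the Euclidean norm. As a result, the same recursion holds before and after the error reaches its floor.

## A. Proof of Theorem 1

The following lemma, proved in Appendix B, describes one iteration.

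**Lemma 1.** *Fix estimates with $\max_k\|\widehat{\mathbf c}_k-\mathbf c_k\|\le r$, where*
$$0<r\le\Delta_{\max},\qquad 40\,p(r)\le\mu_0r.\tag{7}$$
*Run one iteration on $N$ fresh points with parameter $\lambda$, where*
$$N\ge\frac{18L}{\mu_0},\qquad N\lambda\sqrt s\ge\frac{16L}{\mu_0},\qquad N\lambda^2\ge\Big(\frac{16\sigma}{\mu_0}\Big)^2\big(L+\ln(2d)\big).\tag{8}$$
*With probability at least $1-\frac32\epsilon$, every new estimate is within $\sqrt s\,\lambda+r/3$ of its center.*

We first check the hypotheses. An $s$-sparse unit vector has an entry of size at least $1/\sqrt s$, so $\sqrt s\,\eta_0\ge1$. Thus $F(r)\ge6\sqrt2\,c_1p(r)\ge40p(r)/\mu_0$. By (3) and (4), every $r\in[\Delta_*,\Delta^1]$ satisfies (7).

For the first batch, the three terms of (6) give the three parts of (8). Here we use $\sqrt s\,\eta_0\ge1$ and $L\ln(nd)\ge L+\ln(2d)$, which holds because $L\ge1$ and $n\ge18$. None of $N$, $N\lambda$ and $N\lambda^2$ decreases from one batch to the next, so (8) holds for every batch.

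Now put
$$r_1=\Delta^1,\qquad r_{t+1}=\max\big(\Delta_*,\ c\Delta^12^{-t/2}\big).$$
Since $1\le c\le\sqrt2$, we have $r_t\in[\Delta_*,\Delta^1]$ and $r_t\le\sqrt2\,r_{t+1}$. By (5), $\sqrt s\,\lambda^t\le\frac12c\Delta^12^{-t/2}\le\frac12r_{t+1}$.

Condition on the first $t-1$ batches and suppose that $\Delta^t\le r_t$. Batch $t$ is independent of them. By Lemma 1, with conditional probability at least $1-\frac32\epsilon$,
$$\Delta^{t+1}\le\sqrt s\,\lambda^t+\frac{r_t}3\le\Big(\frac12+\frac{\sqrt2}3\Big)r_{t+1}\le r_{t+1}.$$
Summing the failure probabilities over $t=1,\dots,m$ proves the theorem. ∎

For Corollary 1, combine (5) with $2^{-m}\le T/n$ to get $c\Delta^12^{-m/2}\le4\lambda^1\sqrt{sT/n}$. The additional assumption says that $\lambda^1\sqrt T\le6\sqrt2\,c_3\sigma\sqrt{\ln(nd)}$, and $24\sqrt2<34$. ∎

## B. Proof of Lemma 1

Fix a cluster $k$ and put $q=\mu_kr/40$. For a point $\mathbf x$ with noise $\mathbf g$, let $A$ indicate that it is assigned to $k$, and let $B$ indicate that its true label is $k$. A subscript $i$ refers to the $i$-th point of the batch. By (7), and because $\rho\ge-1$ and $K\mu_0\le1$,
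$$r\le1,\qquad\sigma\le1,\qquad e^{-1/(2\sigma^2)}\le p(r)\le q,\qquad K\mu_k\,p(r)\le q.$$

**Bias.** Suppose that a point with label $j$ is assigned to $l\ne j$, and let $\mathbf w=\widehat{\mathbf c}_l-\widehat{\mathbf c}_j$. Then
$$\mathbf w^\top\mathbf g\ge-\mathbf w^\top\mathbf c_j\ge1-\rho-2r>0 .$$
We have $\|\mathbf w\|\le2(1+r)$, and a standard normal $Z$ satisfies $\Pr(Z\ge a)\le\frac12e^{-a^2/2}$ for $a\ge0$. Given the label $j$, this event therefore has probability at most $p(r)/2$. Counting the points that wrongly leave or enter cluster $k$, we get
$$\Pr(A\ne B)\le(K\mu_k+1)\,p(r)/2\le q.\tag{9}$$

Let $\mathbf b=\mathbb E[A\mathbf g]$. The label is independent of the noise, so $\mathbf b=\mathbb E[(A-B)\mathbf g]$. For a unit vector $\mathbf u$, put $G=\mathbf u^\top\mathbf g\sim\mathcal N(0,\sigma^2)$. Then
$$\mathbf u^\top\mathbf b\le\Pr(A\ne B)+\mathbb E\big[|G|\,\mathbf 1_{|G|>1}\big]\le q+\sigma\sqrt{2/\pi}\,e^{-1/(2\sigma^2)}\le2q.$$
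Hence $\|\mathbf b\|\le2q$.

**Fluctuations.** Define
$$N_k=\sum_iA_i,\qquad M=\sum_i|A_i-B_i|,\qquad \boldsymbol\xi=\sum_i(A_i\mathbf g_i-\mathbf b).$$
We claim that each of the following fails with probability at most $e^{-L}$:
$$N_k\ge\mu_kN/2,\qquad M\le2qN+L,\qquad\|\boldsymbol\xi\|_\infty\le\mu_0N\lambda/8.\tag{10}$$

A binomial variable $X$ satisfies $\mathbb Ee^{\theta X}\le\exp((e^\theta-1)\mathbb EX)$. By (9), $\mathbb EN_k\ge(\mu_k-q)N\ge0.9\mu_kN$ and $\mathbb EM\le qN$. Markov's inequality, with $\theta=-1$ and $\theta=1$ respectively, gives
$$\Pr(N_k<\mu_kN/2)\le e^{\mu_kN(0.5-0.9(1-1/e))}\le e^{-\mu_kN/18}\le e^{-L},$$
$$\Pr(M>2qN+L)\le e^{(e-1)qN-2qN-L}\le e^{-L}.$$

For the third bound, let $G$ be one coordinate of $\mathbf g$ and let $W=AG$. Using in turn Jensen's inequality, the AM–GM inequality and $|W|\le|G|$, we have for every real $\theta$
$$\mathbb Ee^{\theta(W-\mathbb EW)}\le\mathbb Ee^{\theta W}\,\mathbb Ee^{-\theta W}\le(\mathbb E\cosh\theta W)^2\le(\mathbb E\cosh\theta G)^2=e^{\theta^2\sigma^2}.$$
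Each coordinate of $\boldsymbol\xi$ is a sum of $N$ independent copies of such a variable $W-\mathbb EW$. Markov's inequality with $\theta=\pm y/(2N\sigma^2)$ and a union bound give
$$\Pr(\|\boldsymbol\xi\|_\infty>y)\le2d\,e^{-y^2/(4N\sigma^2)}.$$
For $y=\mu_0N\lambda/8$ this is at most $e^{-L}$ by (8), which proves the claim.

**Thresholding.** Assume (10), and write
$$\bar{\mathbf x}_k=\mathbf c_k+\mathbf z+\mathbf v,\qquad \mathbf z=\frac{\boldsymbol\xi}{N_k},\qquad\mathbf v=\frac{N\mathbf b+\sum_iA_i(\mathbf c_{k_i}-\mathbf c_k)}{N_k}.$$
Then $\|\mathbf z\|_\infty\le\lambda/4$. The sum in $\mathbf v$ has at most $M$ nonzero terms, each of norm at most $2$. Using (8),
$$\|\mathbf v\|\le\frac{2qN+2M}{N_k}\le\frac{12q}{\mu_k}+\frac{4L}{\mu_kN}\le\frac r3+\frac{\sqrt s\,\lambda}4.$$

By (1), the vector $H_\lambda(\mathbf c_k+\mathbf z)$ vanishes outside the support of $\mathbf c_k$. On the support, it differs from $\mathbf c_k$ by at most $\lambda/2+\lambda/4$ in each coordinate. Moreover, $H_\lambda$ is 1-Lipschitz in each coordinate, and hence in the Euclidean norm. Therefore
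$$\|H_\lambda(\bar{\mathbf x}_k)-\mathbf c_k\|\le\|H_\lambda(\mathbf c_k+\mathbf z)-\mathbf c_k\|+\|\mathbf v\|\le\tfrac34\sqrt s\,\lambda+\|\mathbf v\|\le\sqrt s\,\lambda+\frac r3.$$
A union bound over $k$ gives a total failure probability of at most $3Ke^{-L}=\frac32\epsilon$. ∎

## C. Proof of Proposition 1

All examples have $K=2$, $m=1$, $\mu_2=\mu_0$ and $T=n\to\infty$. Let $E$ be the final error of the second center. The assertion would imply that $E\le c\Delta^1$ with probability at least $1-6\epsilon$. As before, $Z$ is standard normal.

**Parts (a) and (b).** Take $d=n$, $\sigma=n^{-1/4}$ and $\mathbf c_1=-\mathbf c_2=\mathbf e_1$, so that $s=\eta_0=1$ and $\rho=-1$. Set
$$\lambda^1=6c_3\sigma\sqrt{2\ln n/n},\qquad\Delta^1=2\sqrt2\,\lambda^1,\qquad\widehat{\mathbf c}_k^1=(1-\Delta^1)\mathbf c_k.$$
For large $n$ we have $F(\Delta^1)=e^{-\Omega(\sqrt n)}<\Delta^1$, so the largest solution of $F(r)=r$ below $\Delta^1$ satisfies (3). Conditions (4) and (5) hold, and $T$ is at least each of the last two terms of (6).

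The assignments depend only on the first coordinates of the points. Given those, the other $n-1$ coordinates of $\bar{\mathbf x}_2$ are independent $\mathcal N(0,\sigma^2/N_2)$ variables, where $N_2$ is the number of points assigned to cluster 2. If $E\le c\Delta^1$, each of these coordinates has absolute value at most $\lambda^1/2+c\Delta^1\le4c\lambda^1$.

With probability tending to one, $1\le N_2\le2\mu_0n$. In that case each coordinate violates the bound with conditional probability at least
$$\Pr\big(|Z|>48cc_3\sqrt{\mu_0\ln n}\big)=n^{-\gamma+o(1)},\qquad\gamma=(48cc_3)^2\mu_0/2.$$
For (a), take $\epsilon=1/12$ and fix $\mu_0$ so small that $\gamma<1$. Then (6) holds for large $n$, but the failure probability tends to one. For (b), take $\mu_0=1/2$ and $\epsilon=4e^{-n/36}$. Then (6) holds, but the failure probability is at least $n^{-\gamma+o(1)}>6\epsilon$.

**Part (c).** Take $\epsilon=1/12$ and $d=s=2$. Fix $\delta>0$ with $\sqrt\delta>(c+1)\delta$, and choose centers with $\rho=1-2\delta$, so that $\|\mathbf c_1-\mathbf c_2\|=2\sqrt\delta$. Set $\sigma=1/n$ and
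$$\Delta^1=\Delta_{\max},\qquad\lambda^1=\Delta^1/4,\qquad\widehat{\mathbf c}_1^1=(1-\Delta^1)\mathbf c_1,\qquad\widehat{\mathbf c}_2^1=\mathbf c_2+\Delta^1\mathbf c_1.$$
The vector $\mathbf w=\widehat{\mathbf c}_1^1-\widehat{\mathbf c}_2^1$ satisfies $\mathbf w^\top\mathbf c_1=2\sigma\sqrt{5\ln6}$ and $\|\mathbf w\|\ge\sqrt{1-\rho^2}$. So a point with label 1 is assigned to cluster 2 with probability at least
$$\alpha=\Pr\Big(Z>2\sqrt{5\ln6}\big/\sqrt{1-\rho^2}\Big),$$
which does not depend on $n$. Put $\mu_2=\alpha/2$, which fixes $c_1,c_2,c_3$.

We have $F(0)>0$, $F(\delta/2)\to0$ and $\Delta^1\uparrow\delta$. Thus for large $n$ the equation $F(r)=r$ has a solution below $\Delta^1$, and (4)–(6) hold.

Since $\mu_1\alpha>\mu_2$, with probability tending to one at least half of the points assigned to cluster 2 have label 1. Also $\max_i\|\mathbf g_i\|\to0$ in probability, and thresholding moves a vector by at most $\lambda^1/\sqrt2\le\delta$. Hence, with probability tending to one,
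$$E\ge\sqrt\delta-\delta-o(1)>c\delta\ge c\Delta^1.\qquad∎$$
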